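# The cost of reducing reinforcement learning to KWIK online regression

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression algorithm that announces when it cannot predict looks like an ideal subroutine for exploration, and Li and Littman proposed solving reinforcement learning (RL) by calling one as a black box. This paper asks what the best such reduction costs. We grant the subroutine a strong guarantee: its function class contains the optimal value function, it abstains at most $\zeta$ times, and it never amplifies the bias in its labels. For horizon $H$, we show that the optimal cost of finding an $\epsilon$-optimal policy grows as a power of $\zeta$ with exponent $\alpha H\pm O(\log(H/\epsilon))$. The constant $\alpha$ depends only on the number of actions, and equals $0.7729\ldots$ for two. In particular, no efficient black-box reduction exists, although one does if the agent may return to states it has seen.

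**Keywords** Reinforcement learning · Knows What It Knows (KWIK) · Black-box reduction · Policy iteration · Lower bounds

**Mathematics Subject Classification (2020)** 68T05

## 1 Introduction

An agent that learns from its own value estimates needs to know which of them to trust. The KWIK model [10] supplies this information: a learner must either predict accurately or answer $\perp$ ("I don't know"), and it may answer $\perp$ only $\zeta$ times.

Li and Littman [9] built an RL algorithm, REKWIRE, on this idea. It keeps one KWIK regressor per stage, tries any action whose value is unknown, and backs up only known values. Their analysis bounds the number of suboptimal episodes by a quantity linear in $\zeta$. With stochastic transitions, however, backing up only known values selects the data by its outcome, and the bound fails (Section 3.2).

This raises a question about the subroutine rather than the algorithm. *Among all ways of using a KWIK regressor as a black box, what is the smallest possible power of $\zeta$ in the cost of RL?*

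We determine this power up to an additive logarithm. It is $\alpha H$, where $\alpha$ is the positive root of

$$-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)+\alpha\ln(1-1/|A|)=0 \tag{1}$$

and $A$ is the action set. The upper bound comes from a form of Monte Carlo policy iteration. The lower bound holds for every reduction, even with unlimited computation. Unlike the hardness of linear value functions, it does not rely on error amplification by the regressor.

Section 2 specifies the regressor. Section 3 defines reductions and proves both bounds. Section 4 compares them with earlier results, and Section 5 discusses their scope. Three lemmas are proved in the appendix.

## 2 KWIK online regression

Let $\mathcal F$ be a class of real functions on an input set $X$. We leave values unscaled, so labels lie in $[0,2H]$.

**Definition 1** At step $t$, a *KWIK learner* receives $x_t\in X$ and answers with a number or with $\perp$. After $\perp$ it receives a label $y_t$. Inputs and labels may depend on the past. The stream is *$(f,\xi)$-accurate* if every label satisfies
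$$\big|\mathbf E[y_t\mid \text{past},x_t]-f(x_t)\big|\le\xi .$$

**Definition 2** A learner with parameters $\eta,\delta\in(0,1)$ is *admissible for $\mathcal F$ with bound $\zeta(\eta,\delta)$* if the following holds for every $f\in\mathcal F$, every $\xi\ge0$, and every $(f,\xi)$-accurate stream. With probability at least $1-\delta$, all numeric answers are within $\xi+\eta$ of $f(x_t)$, and at most $\zeta(\eta,\delta)$ answers are $\perp$.

The learner is not told $\xi$. For $\xi=0$ this is the notion in [9]. For $\xi>0$ it is the property needed by the induction in [9, footnote 3], where the label mean drifts within a band around the optimal value function.

The wording of [9, Definition 2] instead measures error from a fixed label mean. Our definition gives $2\xi+\eta$ in that sense, and the factor two is unavoidable in general [2, 15]. Remark 1 shows that the lower bound also applies to the original wording when the slack is small.

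## 3 Black-box reductions from reinforcement learning

### 3.1 Preliminaries

We consider finite Markov decision processes (MDPs) with horizon $H$, at least two actions, and random rewards in $[0,1]$. A state records its stage. Its *height* $j\in\{0,\dots,H-1\}$ is the number of later stages. Inputs to the learner are state–action pairs, and we assume that some member of $\mathcal F$ agrees with $Q^*$ on them.

The *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)$. By telescoping, the loss of a policy relative to $V^*$ is the expected sum of the gaps of its actions [9, Lemma 2]. A policy is $\epsilon$-optimal if its loss from the start distribution is at most $\epsilon$.

**Definition 3** A *black-box reduction* is a randomized algorithm that knows $H$, $A$, $X$ and $\zeta$, and plays episodes of the MDP. Its only access to $\mathcal F$ is through *calls*. A call creates an instance of the learner with any parameters, duplicates an instance together with its random tape, or gives an instance any input or label.

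Write $q=1-1/|A|$, let $\mathsf h$ be the binary entropy in nats, and set $g(x)=\mathsf h(x)+x\ln q$. This function is strictly concave, with $g(0)=0$, $g(q)>0$ and $g(1)<0$. So (1) has a unique positive root $\alpha\in(q,1)$, and $g\le0$ on $[\alpha,1]$.

Both bounds are governed by $\beta(j,k)=\binom jk q^k$. Pascal's rule and the estimate $\binom jk\le e^{j\mathsf h(k/j)}$ give

$$\beta(j,k)=q\sum_{i<j}\beta(i,k-1)\quad(k\ge1),\qquad\qquad \beta(j,k)\le1\quad(k\ge\alpha j). \tag{2}$$

### 3.2 Trusted backups

REKWIRE discards a transition whenever the next state has an unknown action. The following example shows the resulting bias.

Let $H=2$, let $\mathcal F$ contain all tables, and give no reward at the first stage. At the start state:

- action R leads to a state whose actions pay $3/4$;
- action L leads with probability $1/2$ to a state $u$ whose actions pay $1$, and otherwise to a uniformly random one of $n$ states whose actions pay $0$.

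Use the admissible learner that answers with the average of the first $m=\Theta(\eta^{-2}\ln(n/\delta))$ labels of each input. As $n\to\infty$, with probability tending to one, the first $8m$ trials of L visit $u$ at least $3m$ times and visit no zero-reward state twice. State $u$ is known after $2m$ visits, so the first $m$ labels for L all equal $1$. From then on L is valued at $1$ instead of $1/2$, and eventually every episode loses $1/4$. Thus Theorems 1(III) and 2 of [9] do not hold as stated.

The bias disappears if the agent can stay at the next state until it is known.

**Proposition 1** *Suppose fresh transitions can be drawn from any state already seen. Then there is a reduction that, with probability $1-\delta$, plays only actions of gap at most $\epsilon/H$ and draws at most $H\,\zeta(\epsilon/(2H^2),\delta/H)$ extra transitions in total.*

*Proof* Keep one instance per height, with parameters $\eta=\epsilon/(2H^2)$ and $\delta/H$. To evaluate $s$, query each $(s,a)$ until the answer is numeric. After each $\perp$, draw $(r,s')$, evaluate $s'$ recursively, and supply $r$ plus that value as the label. The value of $s$ is its largest answer, clipped to $[0,H]$, and terminal states have value zero. The agent plays the action with the largest answer.

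For the analysis, replace the instance at height $j$ by $Q^*$ as soon as it errs by more than $(j+1)\eta$ or exceeds its abstention bound. Every evaluation at height $j-1$ then returns a value within $j\eta$ of $V^*$. No transition is discarded, so the stream at height $j$ is $(Q^*,j\eta)$-accurate. With probability $1-\delta$ no replacement occurs, and every gap is at most $2H\eta$. □

### 3.3 A reduction by policy iteration

Without resets, we avoid selection bias by making unknown states so rare that they are never met. Each round of learning does this for the next one, at the price of a factor of order $\zeta$. The task is therefore to minimize the number of rounds.

Stage-by-stage backups need $H$ rounds. Randomizing between actions does better. Given estimates $\hat Q(s,\cdot)$ and a width $w>0$, the *sparsemax* rule [11] is
$$\pi(a\mid s)=\frac{(\hat Q(s,a)-\tau)_+}{w},$$
where $\tau$ makes the probabilities sum to one. If all estimates are within $w/2$ of $Q^*$, its expected gap is at most $qw$ (Lemma 1), whereas the greedy action can have gap $w$.

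Given $\epsilon,\delta\in(0,1)$, set
$$K=\lceil\alpha H\rceil+\Big\lceil\log_{|A|}\frac{4H}{\epsilon}\Big\rceil,\qquad \eta=\frac{\epsilon}{2^{H+3}},\qquad \delta'=\min\Big\{\frac\epsilon2,\frac{\delta}{4HK}\Big\},$$
$$\Gamma=\Big\lceil \frac{2H^2|A|^H}{\delta'^2}\Big(\zeta(\eta,\delta')+\ln\frac1{\delta'}\Big)\Big\rceil,\qquad n_k=\Gamma^{K+1-k}.$$
For $0\le j\le H$, define
$$\lambda_0(j)=H,\qquad \lambda_k(j)=\min\Big\{H,\ q\sum_{i<j}\big(\lambda_{k-1}(i)+2\eta\big)\Big\}.$$

**Algorithm 1** Let $\pi_0$ be the uniform policy. For each round $k=1,\dots,K$ and each height $j$:

1. Create an instance with parameters $(\eta,\delta')$.
2. Play $n_k$ episodes. In each, act uniformly down to and including height $j$, and follow $\pi_{k-1}$ afterwards. Present the pair taken at height $j$. On $\perp$, supply the return from that pair plus $\lambda_{k-1}(j)/2$.
3. Keep a duplicate of the instance made before a uniformly random one of these $n_k$ steps. Let $\hat Q_k(x)$ be the answer of a fresh copy of this duplicate on $x$, reading $\perp$ as $0$.
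4. At height $j$, let $\pi_k$ be the sparsemax rule for $\hat Q_k$ with width $\lambda_{k-1}(j)+2\eta$.

Output $\pi_K$.

**Theorem 1** *Algorithm 1 plays at most $2H\Gamma^K$ episodes and makes $O(H|A|)$ calls per episode. With probability at least $1-\delta$, its output is $\epsilon$-optimal.*

*Proof* The cost is immediate. Call an input at height $j$ *bad in round $k$* if $\hat Q_k$ misses $Q^*$ there by more than $\lambda_{k-1}(j)/2+\eta$. Define $\tilde\pi_k$ like $\pi_k$, but with $Q^*$ substituted on bad inputs, and let $\tilde\pi_0=\pi_0$. By Lemma 1,
$$0\le Q^*(x)-Q^{\tilde\pi_k}(x)\le\lambda_k(j)\qquad\text{for every }x\text{ of height }j, \tag{3}$$
and $\tilde\pi_k$ is $\lambda_k(H)$-optimal.

Let $\nu_j$ be the law of the input at height $j$ under uniform actions. Say round $k$ *succeeds* if, for every $j$, its bad inputs have $\nu_j$-measure at most
$$m_k=\frac{2(\zeta+\ln(1/\delta'))}{\delta' n_k}.$$
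In that case an episode under any policy meets a state with a bad action with probability at most
$$H|A|^Hm_k\le\frac{\delta'}{Hn_{k+1}}. \tag{4}$$

Condition on the first $k-1$ rounds, and suppose they succeeded. By (4), the $Hn_k$ episodes of round $k$ can be coupled, except with probability $\delta'$, to episodes that use $\tilde\pi_{k-1}$.

In those episodes the inputs at height $j$ are independent draws from $\nu_j$. By (3), the stream is $(Q^*,\lambda_{k-1}(j)/2)$-accurate. Except with probability $\delta'$, the instance therefore abstains or errs at most $\zeta$ times.

Let $a_t$ be the $\nu_j$-measure of inputs on which it would abstain or err at step $t$. Lemma 2 gives $\sum_ta_t\le2(\zeta+\ln(1/\delta'))$, except with probability $\delta'$. By Markov's inequality, the random step chosen has $a_t\le m_k$, except with probability $\delta'$. Hence round $k$ fails with probability at most $(3H+1)\delta'$, and all rounds succeed with probability at least $1-\delta$.

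It remains to bound the loss. Induction with (2) gives
$$\lambda_k(j)\le H\beta(j,k)+2\eta\sum_{i=1}^k\beta(j,i)\le H\beta(j,k)+2^{j+1}\eta .$$
For $\alpha H\le k\le H$, we have $\beta(H,k+1)/\beta(H,k)=q(H-k)/(k+1)\le1/|A|$, since $\alpha>q$. Thus $\beta(H,K)\le\epsilon/(4H)$ and $\lambda_K(H)\le\epsilon/2$. By (4) with $n_{K+1}=1$, the values of $\pi_K$ and $\tilde\pi_K$ differ by at most $\delta'\le\epsilon/2$. □

### 3.4 A matching lower bound

Algorithm 1 may look wasteful, since it pays a factor of $\zeta$ per round merely to keep rare errors out of the labels. The next theorem shows that this is necessary.

**Theorem 2** *Let $H\ge100$, $|A|\ge2$, $Z\ge4H$ and $M\ge1$. There is an integer $K$ with*
$$\alpha H-9\log_2H-14\le K\le H$$
*and a distribution over MDPs and deterministic learners with the following properties.*

*I. The learner is always admissible for $\mathcal F=\{Q^*\}$, with*
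$$\zeta(\eta,\delta)=O\Big(\frac{Z|A|H^5}{\eta^5}\ln^2\frac{MZ|A|}{\eta\delta}\Big).$$

*II. Suppose a black-box reduction plays $n\le Z^K/(100\cdot2^H)$ episodes and makes at most $M$ calls. Then in each episode, its first action has gap at least $1/8$ with probability at least $2/5$.*

The MDP contains rare *decoy* states whose values leave no trace in the observed data. The learner uses them to check its labels, and discloses $Q^*$ only if the check passes. Concealing the value of a decoy requires further decoys among its descendants, and we nest this construction $K$ times.

*Proof* Take $K$ and the array $b$ from Lemma 3. Put $p=1/Z$ and $\kappa=1/(4H)$, so that $p\le\kappa$.

**Step 1: parameters.** Each state has a visible height $j$ and a visible *class* $k\in\{0,\dots,K\}$. For class zero set $w(j,0)=D(j,0)=1$. For $k\ge1$ set $w(0,k)=c(0,k)=D(0,k)=0$, and for $j\ge1$ set
$$
\begin{aligned}
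w(j,k)&=(1-\kappa)\,D(j-1,k-1),\\
c(j,k)&=\min\{w(j,k)/|A|,\ D(j-1,k)\},\\
D(j,k)&=(1-p)\big(q\,w(j,k)+c(j,k)\big).
\end{aligned}
$$
We omit the arguments $(j,k)$ when they are clear. Note that $D\le w\le1$, and that for $j,k\ge1$,
$$D(j,k)=(1-p)\min\{w,\ qw+D(j-1,k)\}.$$
Lemma 3(I) and induction on $j$ give $D(j,k)\ge(1-\kappa)^{2j}b(j,k)$. By Lemma 3(II),
$$w(H-1,K)\ge(1-\kappa)^{2H}\ge\tfrac12. \tag{5}$$

**Step 2: the MDP.** We first describe latent states, each carrying numbers $v(s,a)\in[0,w]$. For $u\in[0,1]$ and $k\ge1$, a draw from $P(j,k,u)$ is made as follows.

- With probability $p$ the state is a *decoy*. It has a fair bit $\sigma$, and $v(s,a)=\sigma w$ for all $a$.
- Otherwise it is *regular* and has a bit $\omega$ of mean $u$. If $\omega=1$, then $v=w$ on one uniformly random action and $v=0$ on the others. If $\omega=0$, then $v=w/|A|-c$ on all actions.

In class zero, $v(s,a)=\omega$ for all $a$, where $\omega$ is a bit of mean $u$. In every class,
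$$\mathbf E_{s\sim P(j,k,u)}\max_av(s,a)=\mu(j,k)+u\,D(j,k), \tag{6}$$
where $\mu(j,k)$ does not depend on $u$.

The start distribution is $P(H-1,K,1)$. At height $j\ge1$, the next state is drawn as follows, whatever the action.

- A regular state moves to $P\big(j-1,k,\ \omega c/D(j-1,k)\big)$, with $0/0=0$.
- A decoy *drops* to $P(j-1,k-1,\sigma)$ with probability $1-\kappa$, and otherwise moves to $P(j-1,k,0)$.
- A class-zero state moves to $P(j-1,0,0)$.

Rewards are Bernoulli and independent of the next state. Taking $v=0$ at termination, their means are
$$\tfrac12+\tfrac14\Big(v(s,a)-\mathbf E\big[\max_{a'}v(s',a')\,\big|\,s\big]\Big)\in\big[\tfrac14,\tfrac34\big]. \tag{7}$$
Backward induction gives $Q^*(s,a)=(j+1)/2+v(s,a)/4$. So $Q^*(x)$ lies in an interval determined by $(j,k)$, with midpoint $\operatorname{mid}(x)$ and radius $r(x)=w/8$. At a decoy,
$$Q^*(x)=\operatorname{mid}(x)+\chi\, r(x),\qquad \chi=2\sigma-1.$$

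Finally, we hide the latent states. Let $L$ be large. For each $(j,k)$, give the at most $|A|+3$ latent states disjoint, uniformly random sets of $L$ names out of $L^2$. On entering a latent state, the agent sees $j$, $k$ and a uniformly random one of its names. The set $X$ consists of all tuples $(j,k,\text{name},a)$, and we extend $Q^*$ by $\operatorname{mid}$ on unassigned names. The assignment of names is the only randomness in the instance.

**Step 3: the learner.** Given $\eta$ and $\delta$, set
$$\gamma=\frac\eta4,\qquad J=\Big\lceil\frac1{8\gamma}\Big\rceil,\qquad \rho=\frac{p\kappa}4,\qquad \Lambda=\frac{H^2}{2\gamma}\ln\frac{2J}\delta,$$
$$N=\Big\lceil\frac{16H^2}{\rho\gamma^2}\ln\frac{200JM}\delta\Big\rceil,\qquad m=\Big\lceil\frac{2H^2}{\eta^2}\ln\frac{4JN|A|}\delta\Big\rceil.$$
The learner knows the assignment of names. It starts *closed*, with level $\ell=0$ and an empty batch. On $x=(s,a)$ it applies the first rule that fits.

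1. If $s$ is unassigned or the learner is open, answer $Q^*(x)$.
2. If $r(x)\le\ell+2\gamma$, answer $\operatorname{mid}(x)$.
3. If $x$ has $m$ labels, answer their average.
4. Answer $\perp$ and receive $y$. If this is the first label for any action at $s$, add $(x,y)$ to the batch.

When the batch has $N$ entries, the learner computes
$$G=\sum_{\text{decoy entries}}\big[\chi\,(Q^*(x)-y)-\ell-\gamma\big].$$
If $G\le\Lambda$, the test *passes* and the learner opens. Otherwise it raises $\ell$ by $\gamma$ and empties the batch.

**Step 4: admissibility.** After $J$ failed tests, $\ell\ge1/8$ and rule 4 is never reached. So at most $JN$ states receive labels, and there are at most $JN|A|m$ abstentions. This is the stated bound $\zeta$.

Suppose the stream is $(Q^*,\xi)$-accurate. In a batch with $\ell\ge\xi$, each term of $G$ has conditional mean at most $-\gamma$ and ranges over an interval of length $2H$. By Hoeffding's lemma, the exponential of $2\gamma/H^2$ times the partial sum is a supermartingale. The test therefore fails with probability at most $e^{-2\gamma\Lambda/H^2}=\delta/(2J)$.

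So, with probability $1-\delta/2$, we always have $\ell\le\xi+\gamma$, and rule 2 errs by at most $\xi+\eta$. By the Azuma–Hoeffding inequality and a union bound over $JN|A|$ inputs, with probability $1-\delta/2$ every average in rule 3 is within $\eta$ of the average of its conditional means. It is then within $\xi+\eta$ of $Q^*$. This proves part I.

**Step 5: an ideal experiment.** Change the interaction in three ways:

- every visit displays a uniformly random name not mentioned before;
- the learner treats all unvisited names as unassigned;
- every test is declared to fail.

The learner's answers now depend only on what the reduction has already seen.

To couple this with the real experiment, reveal the assignment of names only as needed. The first two changes matter only if a visit repeats a name or a call guesses an unvisited assigned name. This has probability at most
$$\frac{(nH)^2}{L}+\frac{M(|A|+3)L}{L^2-M-nH},$$
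which is below $1/100$ for large $L$.

An episode reaches class zero only through $K$ decoys, which has probability at most $\binom HKp^K\le2^HZ^{-K}$. So class zero appears in the $n$ episodes with probability at most $1/100$.

**Step 6: decoys remain hidden.** In the ideal experiment, condition on the reduction's view, including its coins, at a time before class zero has appeared. We claim that the visited states are decoys independently, each with probability at least $\rho$, and that their signs $\chi$ are independent and fair given the set of decoys.

For convenience, draw a fair sign at every state and use it only at decoys. Call the reward, together with whether the class drops, the *outcome* of a visit. Fix everything generated before the state, as well as the action taken there. The action carries no further information about the latent state, because the name is fresh.

At a regular state the class does not drop. By (6) and (7), the reward mean depends on hidden variables only through $v(s,a)-\omega c$. For both values of $\omega$,
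$$\mathbf E[v(s,a)-\omega c\mid\omega]=w/|A|-c.$$
The reward is Bernoulli, so its law is determined by $(j,k)$.

At a decoy, (6) shows that the expected next value is a constant plus $(1-\kappa)\sigma D(j-1,k-1)=\sigma w$. This cancels $v(s,a)$ in (7). So neither the reward nor the drop depends on $\sigma$. (At height zero, $w=0$ and all rewards are fair coins.)

The joint law of the decoy indicators $d$, the signs and the outcomes is therefore a product over visits of
$$\Pr(d)\,\Pr(\chi)\,\Pr(\text{outcome}\mid j,k,d),$$
with the last factor absent if the outcome is not yet observed. This gives the claimed independence. Every possible outcome has probability at least $\kappa/4$ at a decoy, so Bayes' rule gives the lower bound $\rho$.

**Step 7: the tests fail.** Condition on the view when a batch is completed, before class zero has appeared. The batch consists of $N$ distinct visited states with fixed actions and labels.

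Rule 2 did not apply to these entries, so $r(x)>\ell+2\gamma$. The term of a decoy is therefore at least $\gamma+\chi(\operatorname{mid}(x)-y)$, where $|\operatorname{mid}(x)-y|\le2H$. With $\theta=\gamma/(4H^2)$, averaging over the sign gives
$$\mathbf E\,e^{-\theta\cdot\text{term}}\le e^{-\theta\gamma+2\theta^2H^2}=e^{-\gamma^2/(8H^2)}\le1-\frac{\gamma^2}{16H^2}.$$
By Step 6 and the choice of $N$,
$$\Pr(G\le\Lambda)\le\exp\Big(\theta\Lambda-\frac{\rho N\gamma^2}{16H^2}\Big)\le\frac1{100M}.$$
Each call completes at most one batch. Together with Step 5, this shows that the real and ideal experiments agree except with probability $3/100$.

In the ideal experiment, the first action of an episode is independent of the latent start state. With probability $(1-p)q\ge7/16$, that state is regular and the action has $v=0$. By (5), its gap is then at least $1/8$. Since $7/16-3/100>2/5$, part II follows. □

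To combine the theorems, fix $H$, $A$ and $\epsilon$. Say a reduction has *degree $d$* if, for each function $\psi(\eta,\delta)$, there is a constant $C$ with the following property. Whenever $\zeta\le Z\psi$ with $Z\ge1$, the reduction finds an $\epsilon$-optimal policy with probability $9/10$ using at most $CZ^d$ episodes and calls, including one execution of that policy.

**Corollary 1** *Let $H\ge100$ and $\epsilon\le1/40$.*

*I. The infimum $d^*$ of the degrees of black-box reductions satisfies*
$$\alpha H-9\log_2H-14\ \le\ d^*\ \le\ \alpha H+\log_{|A|}(4H/\epsilon)+2.$$

*II. Even with two actions and $\zeta$ polynomial in $H$, $1/\eta$ and $\ln(1/\delta)$, every black-box reduction needs $H^{\Omega(H)}$ episodes or calls.*

*Proof* Theorem 1 gives the upper bound. An $\epsilon$-optimal policy begins with a gap of at least $1/8$ with probability at most $8\epsilon$. When the output of a successful reduction is run in episode $n$, this happens with probability at most $8\epsilon+1/10<2/5$. The reduction must therefore exceed a budget in Theorem 2.

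Take $M=Z^H$. For part I, let $Z\to\infty$ and note that $\zeta\le(Z\ln^2Z)\,\psi$ for a fixed $\psi$. For part II, take $Z=4H$. □

**Remark 1** Suppose $|A|\ge H$. By Step 1, every nonzero $w(j,k)$ is at least $(1-\kappa)^{2k}q^k\ge1/8$, so every nonzero radius is at least $1/64$. If $\xi+\eta<1/64$, then on the event of Step 4 rule 2 applies only where it is exact. Every answer is then either $Q^*(x)$ or an accurate average of labels. For a fixed label distribution, both are within $\xi+\eta$ of the label mean. So in this range the learner also meets the original wording of [9, Definition 2].

## 4 Related work

Model-based reductions to KWIK learning [10, 15] train on observed transitions, which need not be filtered, and our results do not affect them. In deterministic systems the next state carries no randomness to select on, and bounded eluder dimension suffices [17].

Linear functions are KWIK learnable from unbiased labels [14]. The exponential lower bounds for linear $Q^*$ of Weisz et al. [18] and Wang et al. [16] therefore already exclude efficient reductions to learners that have only that guarantee. Linear learners, however, must amplify bias [3, 6], so those bounds do not cover Definition 2. The idea of making informative states exponentially rare appears in [16]. Hiding latent states behind many names is a standard device; see, for example, [4].

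The closest oracle separation is due to Golowich et al. [5], who show that a regression oracle for independent, well-specified samples does not yield efficient RL in block MDPs. Rohatgi and Foster [13] identify regression problems that are necessary and sufficient for exploration in that model, and distinguish episodic access from resets. Our MDP is also a block MDP. Our oracle accepts adversarial inputs and adaptive bias, and certifies each prediction. We also determine the optimal exponent, for every number of actions.

Proposition 1 uses the familiar idea of resolving unknown values by returning to them [8, 12]; it is included for contrast. Sparsemax is from [11], and the factor $1-1/|A|$ appears in the analysis of sparsemax policies in [7].

## 5 Discussions and conclusions

An admissible KWIK learner tolerates labels that are all slightly biased. It promises nothing useful when a few labels are badly biased, and backups through unknown states produce errors of this second kind. We have shown that removing them from outside the learner costs $\zeta^{\alpha H\pm O(\log(H/\epsilon))}$. An efficient model-free reduction needs a stronger interface, further assumptions, or resets.

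Two limits should be noted. First, the lower bound is an oracle separation. Its function class has one member and is closed under Bellman backups, and the difficulty comes from seeing that class only through the learner. We do not know an explicit class with a polynomial-time admissible learner for which RL is computationally hard.

Second, the bounds match in the power of $\zeta$, but not in the accompanying factor. Algorithm 1 uses an exponentially small $\eta$, and the best exponent when $1/\eta$ must be polynomial in $H$ may be larger than $\alpha H$.

## Appendix: Lemmas

**Lemma 1** *If $|\hat Q_a-Q_a|\le w/2$ for all $a$, then the sparsemax rule with width $w$ satisfies $\max_aQ_a-\sum_a\pi_aQ_a\le qw$.*

*Proof* For any action $a'$,
$$Q_{a'}-\sum_a\pi_aQ_a\le\hat Q_{a'}-\sum_a\pi_a\hat Q_a+w(1-\pi_{a'}).$$
By definition, $\hat Q_{a'}\le\tau+w\pi_{a'}$ and $\sum_a\pi_a\hat Q_a=\tau+w\sum_a\pi_a^2$. The right-hand side is thus at most $w(1-\sum_a\pi_a^2)\le qw$. □

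The second lemma is a standard martingale form of the Chernoff bound.

**Lemma 2** *Let $I_1,\dots,I_n\in\{0,1\}$ have conditional means $a_t$ given the past. With probability at least $1-\delta$,*
$$\sum_ta_t\le2\sum_tI_t+2\ln(1/\delta).$$

*Proof* We have $\mathbf E[e^{-I_t}\mid\text{past}]=1-a_t(1-1/e)\le e^{-a_t/2}$. Hence $\mathbf E\exp\sum_t(a_t/2-I_t)\le1$, and Markov's inequality applies. □

The last lemma shows that capping the recursion (2) at one changes its threshold only logarithmically. Its proof uses the cycle argument of Dvoretzky and Motzkin [1].

**Lemma 3** *Let $b(j,0)=1$, and let $b(j,k)=\min\{1,\ q\sum_{i<j}b(i,k-1)\}$ for $k\ge1$.*

*I. For $j,k\ge1$,*
$$b(j,k)\le\min\{b(j-1,k-1),\ q\,b(j-1,k-1)+b(j-1,k)\}.$$

*II. For $H\ge100$, there is an integer $K$ with $\alpha H-9\log_2H-14\le K\le H$ and $b(H-2,K-1)=1$.*

*Proof* The first bound in part I is trivial for $k=1$. For $k\ge2$, we have $b(0,k-1)=0$, and induction on $k$ gives $\sum_{i<j}b(i,k-1)\le\sum_{i<j-1}b(i,k-2)$. The second bound follows from $\min\{1,x+y\}\le\min\{1,x\}+y$ for $y\ge0$.

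For part II, (2) gives $b\le\beta$. Consequently the cap at one is inactive whenever $k\ge\alpha j$.

Fix $j\ge2$ and $k=\lceil\alpha j\rceil$. Consider sequences $0=i_0<i_1<\dots<i_k=j$ with $i_t\le tj/k$ for all $t$. The cap is inactive at every $(i_t,t)$ with $t\ge1$. So, on unrolling the recursion, each such sequence contributes $q^k$ to $b(j,k)$.

Every composition of $j$ into $k$ positive parts has a cyclic shift whose partial sums satisfy the constraint: start just after an index that maximizes $i_t-tj/k$. There are therefore at least $\binom{j-1}{k-1}/k=\binom jk/j$ such sequences.

Next, $\binom jk\ge e^{j\mathsf h(k/j)}/(j+1)$, and
$$|\mathsf h(k/j)-\mathsf h(\alpha)|\le\mathsf h(1/j)\le\frac{1+\ln j}{j}.$$
Since $g(\alpha)=0$ and $q\ge1/2$, it follows that $j\,g(k/j)\ge-\ln(6j)$. Therefore
$$b(j,\lceil\alpha j\rceil)\ge\frac1{6j^2(j+1)}\ge\frac1{9j^3}.$$

Finally, $b$ is nondecreasing in its first argument, so $b(i+4,k+1)\ge\min\{1,2b(i,k)\}$. Let $t=\lceil\log_2(9H^3)\rceil$ and $j=H-2-4t$, which is at least $2$ for $H\ge100$. After $t$ doublings,
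$$b(H-2,\lceil\alpha j\rceil+t)=1.$$
Take $K=\lceil\alpha j\rceil+t+1$. Then $K\le H$ and $K\ge\alpha H-3t-1\ge\alpha H-9\log_2H-14$. □
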